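\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Proof that Learning with Artificial Barriers Yields Nash Equilibria in General Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Artificial barriers prevent Learning Automata (LA) from locking into a single action. Hassan, Oommen and Yazidi added such barriers to the Linear Reward-Inaction ($L_{R-I}$) scheme. Their main theorem states that, in a general $2\times2$ bimatrix game, the expected strategies approach a Nash equilibrium as time grows and as the barrier and the learning rate vanish. Their argument examines a Jacobian for each type of game and then invokes Norman's theorem on slow learning. In this paper, we give a short, self-contained proof from one Lyapunov function that serves all games. It needs no classification of the games, no linearization and no Poincar\'e--Bendixson theory, and it covers binary and continuous feedback together.

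The original statement leaves open the order of the limits in time and in the learning rate, and we treat both orders. For games with a unique equilibrium it holds in either order, and also jointly. For games with three equilibria it holds when the learning rate vanishes first. When time goes first, the strategies still concentrate near the equilibria, but we show by an example that their expectation need not.
\end{abstract}

\begin{IEEEkeywords}
Learning Automata (LA), Artificial Barriers, Bimatrix Games, Lyapunov Functions.
\end{IEEEkeywords}

\section{Introduction}

A Learning Automaton holds a probability distribution over its actions. It draws an action, receives a random feedback from the environment, and revises the distribution \cite{NT74}. When two LA play a repeated game, each belongs to the environment of the other, and neither sees the payoff matrices or the opponent's moves. The question is whether they nevertheless find a Nash equilibrium.

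\smallskip\noindent
{\bf LA Applied to Game Theory}: The classical $L_{R-I}$ scheme is absorbing, and so it can learn pure equilibria \cite{SPT94} but not mixed ones. Lakshmivarahan and Narendra \cite{LN82} reached the mixed equilibria of zero-sum games by letting the players react slightly to penalties.

\smallskip\noindent
{\bf LA with Artificial Barriers}: Oommen \cite{O86} used artificial barriers to make ergodic schemes absorbing. Yazidi, Silvestre and Oommen \cite{YSO21} applied non-absorbing barriers to zero-sum games. Hassan, Oommen and Yazidi \cite{HOY} then proposed, for general bimatrix games, the scheme studied here. Their main result is \cite[Theorem~3]{HOY}, and \cite[Theorem~4]{HOY} is its counterpart for continuous feedback. The proof locates the stationary points, tests their local stability case by case, and appeals to a theorem of Norman \cite{N72}. As quoted there, that theorem concerns a scalar process whose drift has a unique root. In the plane, local stability does not exclude cycles, and the root need not be unique. A global argument is therefore needed, and once it is available the local analysis can be dropped.

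\smallskip\noindent
{\bf Perturbed Replicator Dynamics}: For a small learning rate, $L_{R-I}$ follows the replicator equation over bounded times, although not in the long run, as B\"orgers and Sarin \cite{BS97} showed. The barriers add a mutation term to this equation. For a similar term, Bauer, Broom and Alonso \cite{BBA19} observed that the stationary points are approximate equilibria, and our Theorem~\ref{thm:stationary} is the analogue of their Lemma~3.5. Bauer et al.\ \cite{BWAB24} proved recurrence for a related learning rule under a stability hypothesis. The replicator field is divergence free after a classical rescaling \cite{HS98}, which we also use. Bena\"im and Hirsch \cite{BH99}, for perturbed fictitious play, and Kianercy and Galstyan \cite{KG12}, for Boltzmann $Q$-learning, deduced convergence in $2\times2$ games from negative divergence through the theory of planar flows. These two arguments are the closest to ours.

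\smallskip\noindent
{\bf Ergodicity and Slow Learning}: Our probabilistic steps are standard. The ergodicity of contracting learning models goes back to Norman \cite{N68}, and coupling proofs of such results are well known; see the survey \cite{S12}. So are the approximation by a differential equation \cite{N72,BS97} and the study of invariant laws as the step size vanishes \cite{B98,FP99}. We prove what we need, and no result of the works cited above is assumed.

\smallskip\noindent
{\bf Objective and Contribution of this paper}: We simplify the proof of the theorem of \cite{HOY} by integrating the negative divergence into an explicit Lyapunov function. The construction imitates the energy of a damped (Li\'enard) oscillator. It does not require us to find or to count the stationary points, and it applies directly to the random process.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:LRI} proves the theorem for binary feedback, with two short lemmas proved in the Appendix, and Section~\ref{sec:S} covers continuous feedback. Section~\ref{sec:cases}, on which the earlier sections do not depend, adds the joint limit and the counterexample.

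\section{The Game Model}
\label{sec:model}

Players $A$ and $B$ have two actions each. At time $t$ they independently choose their first actions with probabilities $p(t)$ and $q(t)$, and we write $X(t)=(p(t),q(t))$. After the joint action $(i,j)$, they receive feedbacks $u^A$ and $u^B$, drawn afresh from a joint law that depends only on $(i,j)$. The means are the $(i,j)$ entries of
\[
R=\begin{pmatrix}r_{11}&r_{12}\\ r_{21}&r_{22}\end{pmatrix},\qquad
C=\begin{pmatrix}c_{11}&c_{12}\\ c_{21}&c_{22}\end{pmatrix}.
\]
The feedbacks lie in $\{0,1\}$ in a $P$-type environment, and in $[0,1]$ in an $S$-type environment. The expected payoffs of the pure actions are
\[
D_i^A(q)=q\,r_{i1}+(1-q)\,r_{i2},\qquad D_j^B(p)=p\,c_{1j}+(1-p)\,c_{2j}.
\]

Let $\cN_\eps$ be the set of points of $[0,1]^2$ at which neither player can gain more than $\eps$ by deviating. As $\eps\to0$, these compact sets decrease to the set $\cN$ of Nash equilibria. Hence
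\begin{equation}
\label{eq:delta}
\delta(\eps):=\max_{x\in\cN_\eps}\dist(x,\cN)\longrightarrow0\qquad\text{as }\eps\to0.
\end{equation}

With $a_j=r_{1j}-r_{2j}$ and $b_i=c_{i1}-c_{i2}$, the games considered in \cite{HOY} are the following.
\begin{itemize}
\item Case 1: $a_1a_2<0$, $b_1b_2<0$ and $a_1b_1<0$. Here $\cN$ is a single mixed equilibrium.
\item Case 2: $a_1a_2>0$ or $b_1b_2>0$, so that some player has a dominant action. Here $\cN$ is a single strict pure equilibrium, unless the opponent is indifferent against that action, in which event $\cN$ is an edge of the square.
\item Case 3: $a_1a_2<0$, $b_1b_2<0$ and $a_1b_1>0$. Here $\cN$ consists of two pure equilibria and a mixed one.
\end{itemize}

\section{Game Theoretical Analysis of the $L_{R-I}$ with Artificial Barriers}
\label{sec:LRI}

\subsection{The Non-Absorbing Scheme}

Write $\eps=p_{min}\in(0,\frac12)$ for the lower barrier, so that $p_{max}=1-\eps$. Put $I=[\eps,1-\eps]$ and $K=I^2$. Given a learning rate $\theta\in(0,1]$ and a starting point $X(0)\in K$, the scheme of \cite{HOY} is
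\begin{equation}
\label{eq:update}
p(t+1)=p(t)+\theta u^A\cdot
\begin{cases}
1-\eps-p(t)&\text{if $A$ chose action 1,}\\
\eps-p(t)&\text{if $A$ chose action 2,}
\end{cases}
\end{equation}
and likewise for $q$ with $u^B$. A reward is $u^A=1$ and a penalty is $u^A=0$. Thus $X(t)$ is a Markov chain in $K$ whose increments $\Delta X(t)=X(t+1)-X(t)$ are $O(\theta)$. Throughout, the $O$ and $o$ terms refer to $\theta\to0$ and are uniform on $K$. They may depend on $\eps$ and on the game.

Averaging Eq.~\eqref{eq:update} gives $\bE[\Delta X(t)\mid X(t)=x]=\theta W(x)$, where $W_1=p(1-p)F$, $W_2=q(1-q)G$ and
\begin{equation}
\label{eq:FG}
\begin{aligned}
F(p,q)&=\alpha(p)D_1^A(q)-\beta(p)D_2^A(q),\\
G(p,q)&=\alpha(q)D_1^B(p)-\beta(q)D_2^B(p),
\end{aligned}
\qquad
\alpha(z)=1-\frac{\eps}{1-z},\quad \beta(z)=1-\frac{\eps}{z}.
\end{equation}
Note that $\alpha'<0<\beta'$ on $(0,1)$. On $I$, the functions $\alpha$ and $\beta$ take values in $[0,1]$ and have a positive sum.

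\subsection{Convergence of Non-Absorbing Game Playing}

We first show that the stationary points are approximate equilibria.

\begin{theorem}
\label{thm:stationary}
If $x\in K$ and $W(x)=0$, then $x\in\cN_\eps$.
\end{theorem}

\begin{proof}
The equation $F=0$ reads $D_1^A-D_2^A=\eps D_1^A/(1-p)-\eps D_2^A/p$. The gains of $A$ from switching to action 1 and to action 2 therefore satisfy
\[
(1-p)(D_1^A-D_2^A)\le\eps D_1^A\le\eps,\qquad p\,(D_2^A-D_1^A)\le\eps D_2^A\le\eps .
\]
The equation $G=0$ gives the same for $B$.
\end{proof}

The next theorem is the main step.

\begin{theorem}
\label{thm:lyapunov}
For every game and every $\eps\in(0,\frac12)$, there is a function $V\in C^1(K)$ such that $\nabla V\cdot W<0$ wherever $W\ne0$.
\end{theorem}

\begin{proof}
It suffices to find $V_A\in C^1(K)$ with $\nabla V_A\cdot W\le0$, strictly wherever $W_1\ne0$. Exchanging the players then gives $V_B$, and we take $V=V_A+V_B$.

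If $R=0$, then $W_1=0$ and we take $V_A=0$. Otherwise $D_1^A+D_2^A>0$ on $(0,1)$. Dividing $F$ by $(\alpha+\beta)(D_1^A+D_2^A)$ shows that, on $K$,
\begin{equation}
\label{eq:sign}
W_1\text{ has the sign of }\lambda(q)-\sigma(p),\qquad\text{where }
\lambda=\frac{D_1^A}{D_1^A+D_2^A},\quad \sigma=\frac{\beta}{\alpha+\beta}.
\end{equation}
Moreover $\lambda'=\det R/(D_1^A+D_2^A)^2$. If $\det R=0$, the sign of $W_1$ does not depend on $q$, and $V_A=-\int_\eps^pW_1(z,\frac12)\,dz$ will do.

Suppose that $\det R>0$, so that $\lambda$ is strictly increasing. Let $\eta(p)$ be the point of $J=[\eps/2,1-\eps/2]$ at which $\lambda$ is closest to $\sigma(p)$. Then $\eta$ is continuous. Since $I$ lies in the interior of $J$, Eq.~\eqref{eq:sign} says that $W_1$ has the sign of $q-\eta(p)$ on $K$.

Now rescale the drift by a positive factor:
\[
(f,g)=\frac{W}{p(1-p)q(1-q)}=\Big(\frac{F}{q(1-q)},\ \frac{G}{p(1-p)}\Big).
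\]
Because $\alpha'<0<\beta'$, we have $\partial_pf<0$ and $\partial_qg\le0$ on $(0,1)^2$. Hence the continuous function
\[
H(p,q)=\int_{\eta(p)}^{q}(\partial_pf+\partial_qg)(p,z)\,dz
\]
has the sign of $\eta(p)-q$, which on $K$ is opposite to that of $f$. Define
\[
V_A(p,q)=\int_\eps^qf(p,z)\,dz+\int_\eps^p(H-g)(z,\eps)\,dz .
\]
Then $\partial_qV_A=f$. Also $\partial_pV_A=H-g$, because $\partial_pf=\partial_q(H-g)$. Therefore
\[
\nabla V_A\cdot(f,g)=(H-g)f+fg=Hf\le0,
\]
strictly wherever $f\neq0$. If $\det R<0$, the same construction gives $f$ and $H$ equal signs, and we use $-V_A$.
\end{proof}

We can now prove the convergence theorem. By Eq.~\eqref{eq:delta}, its bounds tend to zero with the barrier $p_{min}=\eps$. When $\theta$ vanishes first, time is measured on the usual scale $\tau=\theta t$.

\begin{theorem}
\label{thm:main}
Let both players use the $L_{R-I}$ scheme of Eq.~\eqref{eq:update} in an arbitrary game, from any $X(0)\in K$.
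\begin{enumerate}
\item If time goes to infinity first, then
\[
\limsup_{\theta\to0}\ \lim_{t\to\infty}\ \bE\dist(X(t),\cN)\le\delta(\eps).
\]
If $\cN$ is convex, as in Cases 1 and 2, the same bound holds for $\dist(\bE X(t),\cN)$.
\item If the learning rate goes to zero first, then
\[
\limsup_{\tau\to\infty}\ \lim_{\theta\to0}\ \dist\big(\bE X(\lfloor\tau/\theta\rfloor),\cN\big)\le\delta(\eps).
\]
If $\cN$ is finite, as in Case 3, and $\eps$ is small enough, then $\cN$ can be replaced here by a single Nash equilibrium, which may depend on $X(0)$ and $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $h=-\nabla V\cdot W$. By Theorems~\ref{thm:stationary} and~\ref{thm:lyapunov}, $h$ is continuous, nonnegative, and positive outside $\cN_\eps$. By compactness, for each $\kappa>0$ there is an $M$ with
\begin{equation}
\label{eq:dist}
\dist(x,\cN)\le\delta(\eps)+\kappa+Mh(x)\qquad\text{on }K.
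\end{equation}
So we only have to show that $h$ becomes small.

1) Since $\nabla V$ is uniformly continuous,
\begin{equation}
\label{eq:drift}
\bE[V(X(t+1))\mid X(t)=x]=V(x)-\theta h(x)+o(\theta).
\end{equation}
By Lemma~\ref{lem:ergodic} of the Appendix, the law of $X(t)$ converges to an invariant law $\pi_\theta$. When we integrate Eq.~\eqref{eq:drift} against $\pi_\theta$, the terms in $V$ cancel and leave $\int h\,d\pi_\theta=o(1)$. Eq.~\eqref{eq:dist} now gives the bound. For convex $\cN$, Jensen's inequality gives $\dist(\bE X(t),\cN)\le\bE\dist(X(t),\cN)$.

2) By Lemma~\ref{lem:ode} of the Appendix, $\bE X(\lfloor\tau/\theta\rfloor)$ tends to the solution $x(\tau)$ of $\dot x=W(x)$, $x(0)=X(0)$. Along this solution $\frac{d}{d\tau}V=-h$, and so $\int_0^\infty h(x(\tau))\,d\tau<\infty$. The integrand is uniformly continuous and hence tends to zero. Eq.~\eqref{eq:dist} again gives the bound. Finally, if distinct equilibria are more than $2\delta(\eps)$ apart, the continuous curve $x(\tau)$ eventually stays near just one of them.
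\end{proof}

\section{Game Theoretical Analysis of $S$-Learning with Artificial Barriers}
\label{sec:S}

The $S$-Learning scheme of \cite{HOY} is Eq.~\eqref{eq:update} with feedbacks in $[0,1]$, which may be deterministic or random.

\begin{theorem}
Theorem~\ref{thm:main} holds for the $S$-Learning scheme.
\end{theorem}

\begin{proof}
Section~\ref{sec:LRI} and the Appendix use only that the feedbacks lie in $[0,1]$ and have means $r_{ij}$ and $c_{ij}$. They never use that the feedbacks are binary.
\end{proof}

\section{Further Results for the Three Cases}
\label{sec:cases}

Norman's theorem lets $\theta\to0$ and $\theta t\to\infty$ together. In this section, we show that this reading of \cite[Theorem~3]{HOY} also holds in the two cases with a unique equilibrium. We then show that, in Case 3, the expectation cannot be moved inside the distance in part 1) of Theorem~\ref{thm:main}.

\subsection{Cases 1 and 2: One Equilibrium}

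\begin{theorem}
Consider a game of Case 1 or Case 2 with a unique equilibrium $X_{\rm opt}$, in either type of environment. For small enough $\eps$, the drift $W$ has exactly one zero $X^*$ in $K$. It satisfies $|X^*-X_{\rm opt}|\le\delta(\eps)$, and $\bE|X(t)-X^*|\to0$ as $\theta\to0$ and $\theta t\to\infty$, uniformly in $X(0)$.
\end{theorem}

\begin{proof}
We first show that there is at most one zero. In Case 1, the determinants of $R$ and $C$ have the signs of $a_1$ and $b_1$, which are opposite. As $\sigma$ is strictly increasing, Eq.~\eqref{eq:sign} and its analogue for $B$ show that one of the curves $W_1=0$ and $W_2=0$ is strictly increasing and the other strictly decreasing. They meet at most once (compare \cite{KG12}).

In Case 2, relabel the actions so that $X_{\rm opt}=(1,1)$. Near this strict equilibrium, $D_1^A-D_2^A$ and $D_1^B-D_2^B$ exceed some $\gamma>0$. For small $\eps$, Theorem~\ref{thm:stationary} and Eq.~\eqref{eq:delta} therefore place all zeros in $[1-\eps/\gamma,1-\eps]^2$. On this square, $|\partial_qF|\le2$ and
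\[
-\partial_pF\ge\eps D_1^A/(1-p)^2\ge\gamma^3/\eps\ge4 .
\]
Two zeros $(p,q)$ and $(p',q')$ thus satisfy $|p-p'|\le\frac12|q-q'|$. Likewise $|q-q'|\le\frac12|p-p'|$, and so they coincide.

Since $x+\theta W(x)\in K$ for all $x\in K$ and $\theta\le1$, any minimizer of $V$ has $h\le0$ and is thus a zero of $W$. So $X^*$ exists and is the only minimizer, and Theorem~\ref{thm:stationary} bounds $|X^*-X_{\rm opt}|$. Normalize $V(X^*)=0$. For each $\kappa>0$, compactness gives $c\in(0,1)$ with $h\ge c(V-\kappa)$ on $K$. Iterating Eq.~\eqref{eq:drift} yields
\[
\bE V(X(t))\le e^{-c\theta t}\max V+\kappa+o(1).
\]
Hence $\bE V(X(t))\to0$ uniformly in $X(0)$, and the claim follows because $V$ is continuous and vanishes only at $X^*$.
\end{proof}

\subsection{Case 3: Two Pure Equilibria and One Mixed}

With $\theta$ fixed, the chain can divide its time between two equilibria, and their average need not be an equilibrium. Consider
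\begin{equation}
\label{eq:example}
R=\begin{pmatrix}0&1/5\\ 4/5&0\end{pmatrix},\qquad
C=\begin{pmatrix}0&4/5\\ 1/5&0\end{pmatrix},
\end{equation}
with independent binary feedbacks or with deterministic ones. This game belongs to Case 3, and $\cN=\{(1,0),(0,1),(\frac15,\frac15)\}$.

\begin{theorem}
For the game of Eq.~\eqref{eq:example}, with $p(0)=q(0)$ and any $\eps\le1/40$,
\[
\liminf_{\theta\to0}\ \lim_{t\to\infty}\ \dist(\bE X(t),\cN)\ge1/20 .
\]
\end{theorem}

\begin{proof}
Put $s=p-q$. Eq.~\eqref{eq:FG} gives $W_1-W_2=ks$, where $k=\frac15(1-p)(1-q)+\frac45pq-\eps$. Since $(1-p)(1-q)+pq\ge(1-s^2)/2$, we have $k\ge1/20$ whenever $|s|\le1/2$.

Write $\bE[(\Delta s)^2\mid X]=\theta^2v$, so that $v\le4$. After the joint actions $(1,2)$ and $(2,1)$, the coordinates cannot move in the same direction. Hence $|\Delta s|$ is then at least $\theta u^A(1-\eps-p)$ and $\theta u^A(p-\eps)$ respectively. It follows that $v\ge v_0:=\eps^2(\frac12-\eps)^2/25$.

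Let $y=\max(\frac14-s^2,0)$. Then $y^4$ is a $C^3$ function of $s$, and Taylor's formula gives
\[
\bE[\Delta(y^4)\mid X]=-4\theta^2vy^3+8\theta s^2y^2(3\theta v-ky)+O(\theta^3).
\]
The middle term can be positive only if $y<240\,\theta$, and it is then $O(\theta^4)$. Integrating against the limit law $\pi_\theta$ of Lemma~\ref{lem:ergodic} therefore gives $v_0\int y^3\,d\pi_\theta=O(\theta)$. Consequently $\liminf_{\theta\to0}\int|s|\,d\pi_\theta\ge1/2$.

By symmetry, $\bE p(t)=\bE q(t)=\frac12\bE[p(t)+q(t)]\ge\frac12\bE|s(t)|$. So the limit of $\bE X(t)$ is a point of the diagonal with coordinates at least $\frac14-o(1)$. Its distance from each of the three equilibria is at least $\frac1{20}-o(1)$.
\end{proof}

In Case 3, the assertion of \cite{HOY} about expectations is thus false in general when time goes first, and hence also for the joint limit. It holds in the order of part 2) of Theorem~\ref{thm:main}.

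\section{Conclusion}

The convergence of LA with artificial barriers in $2\times2$ games rests on two properties of the drift. Its zeros are $p_{min}$-equilibria, and its divergence, after rescaling, is negative. Integrating the divergence from the curve on which a player is at rest gives a Lyapunov function, and the convergence follows for both types of environment.

Like the theorems of \cite{HOY}, our results concern two actions per player, and the construction is specific to the plane. We have not determined how the limit law shares its mass among the equilibria in Case 3, which is a natural question for future work.

\begin{thebibliography}{99}

\bibitem{NT74} K.~S. Narendra and M.~A.~L. Thathachar, ``Learning automata: A survey,'' \emph{IEEE Trans. Syst., Man, Cybern.}, vol.~4, pp.~323--334, 1974.

\bibitem{SPT94} P.~S. Sastry, V.~V. Phansalkar, and M.~A.~L. Thathachar, ``Decentralized learning of Nash equilibria in multi-person stochastic games with incomplete information,'' \emph{IEEE Trans. Syst., Man, Cybern.}, vol.~24, pp.~769--777, 1994.

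\bibitem{LN82} S.~Lakshmivarahan and K.~S. Narendra, ``Learning algorithms for two-person zero-sum stochastic games with incomplete information: A unified approach,'' \emph{SIAM J. Control Optim.}, vol.~20, pp.~541--552, 1982.

\bibitem{O86} B.~J. Oommen, ``Absorbing and ergodic discretized two-action learning automata,'' \emph{IEEE Trans. Syst., Man, Cybern.}, vol.~16, pp.~282--293, 1986.

\bibitem{YSO21} A.~Yazidi, D.~Silvestre, and B.~J. Oommen, ``Solving two-person zero-sum stochastic games with incomplete information using learning automata with artificial barriers,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 2021, doi:10.1109/TNNLS.2021.3099095.

\bibitem{HOY} I.~Hassan, B.~J. Oommen, and A.~Yazidi, ``Adaptive learning with artificial barriers yielding Nash equilibria in general games,'' arXiv:2203.15780, 2022; journal version in \emph{Knowl. Eng. Rev.}, vol.~38, 2023. Our numbering and comments refer to the arXiv version.

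\bibitem{N72} M.~F. Norman, \emph{Markov Processes and Learning Models}. Academic Press, 1972.

\bibitem{BS97} T.~B\"orgers and R.~Sarin, ``Learning through reinforcement and replicator dynamics,'' \emph{J. Econ. Theory}, vol.~77, pp.~1--14, 1997.

\bibitem{BBA19} J.~Bauer, M.~Broom, and E.~Alonso, ``The stabilisation of equilibria in evolutionary game dynamics through mutation: Mutation limits in evolutionary games,'' arXiv:1905.07839, 2019.

\bibitem{BWAB24} J.~Bauer, S.~West, E.~Alonso, and M.~Broom, ``Mutation-bias learning in games,'' arXiv:2405.18190, 2024.

\bibitem{HS98} J.~Hofbauer and K.~Sigmund, \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.

\bibitem{BH99} M.~Bena\"im and M.~W. Hirsch, ``Mixed equilibria and dynamical systems arising from fictitious play in perturbed games,'' \emph{Games Econ. Behav.}, vol.~29, pp.~36--72, 1999.

\bibitem{KG12} A.~Kianercy and A.~Galstyan, ``Dynamics of Boltzmann $Q$-learning in two-player two-action games,'' \emph{Phys. Rev. E}, vol.~85, 041145, 2012; arXiv:1109.1528.

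\bibitem{N68} M.~F. Norman, ``Some convergence theorems for stochastic learning models with distance diminishing operators,'' \emph{J. Math. Psychol.}, vol.~5, pp.~61--101, 1968.

\bibitem{S12} \"O.~Stenflo, ``A survey of average contractive iterated function systems,'' \emph{J. Difference Equ. Appl.}, vol.~18, pp.~1355--1380, 2012.

\bibitem{B98} M.~Bena\"im, ``Recursive algorithms, urn processes and chaining number of chain recurrent sets,'' \emph{Ergodic Theory Dynam. Systems}, vol.~18, pp.~53--87, 1998.

\bibitem{FP99} J.-C. Fort and G.~Pag\`es, ``Asymptotic behavior of a Markovian stochastic algorithm with constant step,'' \emph{SIAM J. Control Optim.}, vol.~37, pp.~1456--1482, 1999.

\end{thebibliography}

\appendix[Two Standard Lemmas]

\begin{lemma}
\label{lem:ergodic}
For fixed $\eps$, $\theta$ and $X(0)$, the law of $X(t)$ converges weakly to an invariant law $\pi_\theta$.
\end{lemma}

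\begin{proof}
Let $\pi_\theta$ be a limit point of the Ces\`aro averages of the laws of $X(t)$. It is invariant, since the transition law depends continuously on the state. Start a second copy $X'=(p',q')$ from $\pi_\theta$. It suffices to couple the copies so that $d_t=|p(t)-p'(t)|+|q(t)-q'(t)|\to0$ almost surely.

Let each player use one uniform random number to choose the action in both copies. If the joint actions agree, call the round \emph{matched} and give both copies the same feedbacks. Otherwise draw their feedbacks independently. Round $t$ is matched with probability
\[
\mu_t=(1-|p-p'|)(1-|q-q'|)\ge e^{-d_t/(2\eps)},
\]
because $1-z\ge e^{-z/(2\eps)}$ for $0\le z\le1-2\eps$.

A matched round multiplies $|p-p'|$ by $1-\theta u^A$ and $|q-q'|$ by $1-\theta u^B$. Given a match, each joint action has probability at least $\eps^2$. A player whose matrix is zero never moves, and has the same strategy in both copies. Let $\tilde\bE$ refer to the chain of pairs in which each transition is conditioned on a match. Then $\tilde\bE d_t\le2(1-\rho)^t$, where $\rho=\theta\eps^2m$ and $m$ is the least positive entry of $R$ and $C$ (or $1$ if there is none). In that chain $\sum_td_t$ has mean at most $2/\rho$, and so $d_t\to0$. For the original pair, Jensen's inequality gives
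\[
\Pr(\text{all rounds are matched and }d_t\to0)=\tilde\bE\prod_{t\ge0}\mu_t\ge e^{-1/(\eps\rho)} .
\]
The same bound applies from any state that the pair reaches. Thus the conditional probability of $d_t\to0$, given the first $n$ rounds, is at least $e^{-1/(\eps\rho)}$ for all $n$. By L\'evy's zero-one law it tends to the indicator of that event, which therefore has probability one.
\end{proof}

\begin{lemma}
\label{lem:ode}
The solution of $\dot x=W(x)$, $x(0)=X(0)$, stays in $K$. There is a constant $M$, independent of $\theta$ and $t$, such that $\bE|X(t)-x(\theta t)|^2\le\theta e^{M\theta t}$.
\end{lemma}

\begin{proof}
The field $W$ is polynomial and nowhere points out of $K$, which gives the first claim. The error $Y(t)=X(t)-x(\theta t)$ is bounded and starts at zero. Its increment is $O(\theta)$ and has conditional mean $\theta[W(X(t))-W(x(\theta t))]+O(\theta^2)$. As $W$ is Lipschitz on $K$, expanding the square gives
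\[
\bE|Y(t+1)|^2\le(1+M\theta)\,\bE|Y(t)|^2+M\theta^2
\]
for some $M$. By induction, $\bE|Y(t)|^2\le\theta\big((1+M\theta)^t-1\big)$.
\end{proof}

\end{document}
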